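# When Splitting Terminates: A Dichotomy for Constrained Assumption-Based Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained assumption-based argumentation (CABA) has a native semantics that can be applied once the arguments have been split into finitely many non-overlapping pieces. The known splitting procedure has no guarantee of termination. For finite flat frameworks with first-order constraints from a decidable theory, we give a procedure that terminates whenever a finite splitting exists, and we prove a dichotomy. If, for every $k$, each finite set of constraints defines only finitely many relations by formulas with $k$ variables, then the procedure terminates on all frameworks, recursive or not, and decides grounded acceptance. Otherwise, some non-recursive framework has no finite splitting and grounded acceptance is undecidable. We locate this dividing line explicitly for linear rational constraint languages that can compare variables with each other and with constants. For the linear languages on the terminating side, splitting also decides stable and preferred acceptance of arguments, provided that every argument has finitely many attackers.

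## 1 Introduction

In assumption-based argumentation (ABA) [7], arguments are derived from rules and assumptions, and one argument attacks another by deriving the contrary of one of its assumptions. De Angelis, Fioravanti, Meo, Pettorossi, Proietti and Toni [10] extended ABA to *constrained ABA* (CABA), whose rules have variables ranging over a possibly infinite domain.

Their main result has two parts. First, if a set $\Delta$ of constrained arguments represents all arguments and is instance-disjoint and non-overlapping, then its conflict-free, admissible and stable subsets can be recognised from the attacks within $\Delta$ [10, Thm. 7.10]. Second, their *Argument Splitting* procedure returns such a set *if it terminates* [10, Thm. 7.20]. They leave open when a finite $\Delta$ can be constructed, which constraint domains make reasoning decidable, and how to treat complete, grounded and preferred semantics.

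We replace the termination hypothesis by a necessary and sufficient condition on the constraint theory. We also cover frameworks for which no finite $\Delta$ exists, such as the following one.

**Example 1.1.** Officials are identified by rational clearance levels, and the right to sign can be delegated downwards.

R1. $\mathit{may\_sign}(X)\leftarrow X\ge 100$

R2. $\mathit{may\_sign}(X)\leftarrow X<Y,\ \mathit{may\_sign}(Y),\ \mathit{valid}(Y,X)$

R3. $\mathit{void}(Y,X)\leftarrow X<10$

Here $\mathit{valid}(Y,X)$ is an assumption with contrary $\mathit{void}(Y,X)$. Chains of delegation can be arbitrarily long, so no finite set of constrained arguments represents all arguments. Yet only two kinds of argument matter: those that rely on a delegation to a level below 10, and those that do not. Our procedure finds these two blocks and concludes that $\mathit{may\_sign}(x)$ is accepted exactly when $x\ge 10$.

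*Contributions.* All frameworks are finite and flat, and constraints are first-order formulas of a decidable theory.

(1) We extend the native semantics to blocks of arguments and to complete and grounded extensions (Sect. 4). We give a procedure, *Block Splitting*, that terminates whenever a finite $\Delta$ exists. Over every theory, it also terminates when dependency cycles introduce no new variables (Sect. 5).

(2) Our main theorem (Sect. 6) shows that four properties of a theory coincide: Block Splitting always terminates; every framework with supports of bounded size has a finite $\Delta$; grounded acceptance is decidable; and a finiteness condition that we call *tameness* holds. So, if any algorithm decides grounded acceptance over a theory, Block Splitting does.

(3) We show that a finite $\Delta$ can miss every stable extension, and that their existence is undecidable over every infinite domain. When arguments have finitely many attackers and the constraints satisfy a Ramsey-type condition, we recover completeness, including for preferred semantics (Sect. 7).

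(4) We classify the linear rational constraint languages that contain all comparisons $X<Y$ and $X<c$ (Sect. 8).

The proofs are in the Appendix.

## 2 Related work

The closest work is [10], and we know of no later answer to the questions above. The splitting of ABA frameworks in [8] divides a framework into modules and is a different operation. Reasoning in computable infinite argumentation frameworks is studied in [1, 2, 22]. In particular, grounded acceptance is $\Pi^1_1$-complete there [2]. Those results do not concern a fixed constraint theory.

A non-overlapping partition is a bisimulation for the reversed attack relation, and our outer loop is symbolic partition refinement, as in [13]. Our inner loop is bottom-up evaluation with constraints, whose termination over dense orders is due to Kanellakis, Kuper and Revesz [15].

Tameness comes from finite model theory. Over classes of finite structures, positive inductions are bounded exactly when there are finitely many $k$-variable types for each $k$ [9, 17]. Unbounded inductions let fixed-point logic simulate arithmetic, an idea used by Lindell and Weinstein [18] and by Bhaskar and Kruckman [5]. Our undecidability proof adapts these ideas to one infinite structure and combines them with the familiar encoding of fixed points by games [12]. What is new is the equivalence with finite splitting and with decidability of CABA reasoning.

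The use of extreme amenability in Section 7 follows Klin, Kopczyński, Ochremiak and Toruńczyk [16], who applied it to locally finite constraint satisfaction. For preferred extensions we combine it with directionality [3].

## 3 Background

*Theories of constraints.* $\mathcal{CT}$ is the first-order theory of a structure with domain $D$, in a computable language with equality. Throughout, $\mathcal{CT}$ is decidable and every element of $D$ is the value of a ground term. A *constraint* is any first-order formula, and a relation is *definable* if a constraint defines it.

In [10], rules and arguments carry conjunctions of atomic constraints. Our setting is the instance of theirs in which every formula has its own predicate symbol. Under their closure conditions [10, Def. 7.12], a rule of ours also abbreviates finitely many rules in the original syntax. The difference then matters only when we construct a set $\Delta$, and we return to it in Theorem 8.1.

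*CABA frameworks.* A framework has finitely many predicates and finitely many rules
$$p(\mathsf X_0)\leftarrow \varphi,\ p_1(\mathsf X_1),\dots,p_m(\mathsf X_m),$$
where $\varphi$ is a constraint and each $\mathsf X_i$ is a tuple of distinct variables. Some predicates are *assumption predicates*. Each of these, say $a$, has a contrary predicate $\overline a$ of the same arity. Frameworks are *flat*: no assumption is the head of a rule. A framework is *non-recursive* if the relation "$q$ occurs in the body of a rule for $p$" is acyclic.

*Arguments.* Ground atoms have the form $p(\mathsf d)$, with $\mathsf d$ a tuple over $D$. A *ground rule* is an instance of a rule whose constraint is true, with that constraint deleted. A *ground argument* is a pair $A\vdash s$, with *support* $A$ and *claim* $s$, that belongs to one of the following increasing sets:

- $\mathit{Arg}_0$ consists of $\{a\}\vdash a$ for all ground assumptions $a$.
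- $\mathit{Arg}_{h+1}$ consists of $\mathit{Arg}_0$ and all $A_1\cup\dots\cup A_m\vdash s$ such that $s\leftarrow s_1,\dots,s_m$ is a ground rule and each $A_i\vdash s_i$ is in $\mathit{Arg}_h$.

Let $\mathit{Arg}=\bigcup_h\mathit{Arg}_h$. An argument *attacks* $A\vdash s$ if its claim is $\overline a$ for some $a\in A$. A framework has *bounded supports* if the sizes of all supports have a common finite bound. Non-recursive frameworks have bounded supports.

A *most general constrained argument* is a finite derivation tree built from renamed rules, with a satisfiable conjunction of constraints. A *constrained argument* $\alpha$ is obtained from one by substitution and by adding constraints consistently. We write $[\alpha]\subseteq\mathit{Arg}$ for its set of ground instances. Each $[\alpha]$ lies in some $\mathit{Arg}_h$, and each $\mathit{Arg}_h$ is the union of the sets $[\alpha]$ for finitely many most general $\alpha$. As in [10], $\Delta\equiv\mathit{CArg}$ means that $\bigcup_{\alpha\in\Delta}[\alpha]=\mathit{Arg}$.

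*Attacks between sets.* For non-empty $K,L\subseteq\mathit{Arg}$, we say that $K$ *partially attacks* $L$ if some member of $L$ has an attacker in $K$. It *fully attacks* $L$ if every member of $L$ does. A family of sets is *non-overlapping* if every partial attack within it is full.

A set $\Delta$ of constrained arguments is *non-overlapping* if the family of its sets $[\alpha]$ is. It is *instance-disjoint* if these sets are pairwise disjoint. The formulas that define full attacks in [10] also single out the attacked assumption of the target (see [10, Def. 6.1, Thm. 6.6]). The sets $\Delta$ that we construct meet this further requirement.

*Semantics* [11]. In any attack graph, let $E^+$ be the set of nodes attacked by $E$. Let $\mathit{Def}(E)$ be the set of nodes all of whose attackers lie in $E^+$. The set $E$ is:

- *conflict-free* if $E\cap E^+=\emptyset$;
- *admissible* if it is conflict-free and $E\subseteq\mathit{Def}(E)$;
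- *complete* if it is conflict-free and $E=\mathit{Def}(E)$;
- *stable* if $E^+$ is the complement of $E$;
- *preferred* if it is a maximal admissible set;
- *grounded* if it is the least fixed point of $\mathit{Def}$.

Stable, preferred and grounded extensions are complete, and every admissible set lies in a preferred extension. The extensions of a framework are those of the attack graph on $\mathit{Arg}$. An atom is *accepted* in $E$ if it is the claim of a member of $E$. *Grounded acceptance* asks, given a framework and a ground atom, whether the atom is accepted in the grounded extension.

For a set $S$ of ground assumptions, let $E_S$ be the set of arguments with support contained in $S$. An argument is defended exactly when each of its assumptions is, so every complete extension has the form $E_S$. Moreover, $E_S$ is stable iff
$$S=\{a\mid \overline a\text{ is not accepted in }E_S\}.\tag{$*$}$$

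*Permutation groups.* A group of permutations of $D$ is *oligomorphic* if it has finitely many orbits on each $D^n$. If the automorphism group of a countable structure is oligomorphic, then every invariant relation is definable in that structure (Ryll-Nardzewski, see [14]).

We give permutation groups the topology of pointwise convergence. A group is *extremely amenable* if each of its continuous actions on a non-empty compact Hausdorff space has a fixed point. The group $\mathrm{Aut}(\mathbb Q,<)$ is extremely amenable [21]. So is every open subgroup of an extremely amenable group [6, Lemma 13].

## 4 Blocks of Arguments in CABA

We first allow a piece of the argument space to contain derivations of many different forms.

**Definition 4.1.** Let $\Pi$ be a non-overlapping partition of $\mathit{Arg}$. Its members are called *blocks*. Its *quotient* is the attack graph on $\Pi$ in which $K$ attacks $L$ iff $K$ fully attacks $L$.

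**Theorem 4.2.** *Let $\Pi$ be a non-overlapping partition and let $\Sigma\subseteq\Pi$. Then $\bigcup\Sigma$ is conflict-free, admissible, complete, stable or grounded iff $\Sigma$ has the same property in the quotient. In particular, the grounded extension is a union of blocks.*

For instance-disjoint $\Delta$, Theorem 7.10 of [10] is the case $\Pi=\{[\alpha]\mid\alpha\in\Delta\}$ with the conflict-free, admissible and stable semantics.

### 4.1 Relating CABA and attack graphs

**Definition 4.3.** A *graph framework* has distinct contrary predicates, none of them an assumption predicate, and only rules $\overline a(\mathsf X)\leftarrow\varphi,b(\mathsf Y)$ in which $b$ is an assumption predicate. Its *graph* has the ground assumptions as nodes, and an attack from $b(\mathsf e)$ to $a(\mathsf d)$ for each ground rule $\overline a(\mathsf d)\leftarrow b(\mathsf e)$.

Graph frameworks are non-recursive and all their supports are singletons. Grouping arguments by support gives a non-overlapping partition whose quotient is the graph. Theorem 4.2 therefore yields the following.

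**Corollary 4.4.** *The complete, stable and grounded extensions of a graph framework are the sets $E_S$, where $S$ is an extension of the same kind of its graph.*

## 5 Block Splitting

We describe blocks by the sets of assumptions that their supports meet. This avoids enumerating arguments.

**Definition 5.1.** A *test* is a set of ground assumptions given by one constraint for each assumption predicate. For a finite family $\mathcal T$ of tests, the *profile* of $A\vdash s$ is $\{T\in\mathcal T\mid A\cap T\ne\emptyset\}$. For $P\subseteq\mathcal T$, let $B_P$ be the set of arguments with profile $P$.

The procedure takes a finite family of tests, called the *seed*, which may be empty. The seed specifies distinctions that the output must preserve.

> **Procedure** *Block Splitting*. Input: a framework and a seed $\mathcal T$.
>
> **repeat**
>
> 1. For each $P\subseteq\mathcal T$, set $Z_P:=\{a\mid \{a\}\vdash a\text{ has profile }P\}$.
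> 2. Repeat until no $Z_P$ changes, simultaneously for all $P$: add to $Z_P$ the head of each ground rule $s\leftarrow s_1,\dots,s_m$ such that $s_i\in Z_{P_i}$ for some $P_1,\dots,P_m$ with union $P$.
> 3. For each $P$, set $T_P:=\{a\mid\overline a\in Z_P\}$. Add all non-empty $T_P$ to $\mathcal T$.
>
> **until** $\mathcal T$ is unchanged.
>
> Output: the graph on $\{P\mid Z_P\neq\emptyset\}$ in which $P$ attacks $P'$ iff $T_P\in P'$.

**Proposition 5.2.** *Each operation of Block Splitting is effective. On termination, the non-empty sets $B_P$ form a finite non-overlapping partition, the output is its quotient, and $Z_P$ is the set of claims of $B_P$.*

By Theorem 4.2, an atom is then accepted in the grounded extension iff it lies in $Z_P$ for some $P$ in the grounded extension of the output. A terminating run thus decides grounded acceptance.

**Example 5.3** (Ex. 1.1 contd.). From the empty seed, the first round produces $T=\{\mathit{valid}(y,x)\mid x<10\}$. The second round finds $T_\emptyset=T$ and $T_{\{T\}}=\emptyset$, and stops. The grounded extension is $B_\emptyset$, and $Z_\emptyset$ contains $\mathit{may\_sign}(x)$ iff $x\ge10$.

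### 5.1 Relating Block Splitting and Argument Splitting

For a constrained argument $\alpha$, let $T_\alpha$ be the test consisting of the assumptions whose contraries are claims of instances of $\alpha$.

**Theorem 5.4.** *Suppose that some finite non-overlapping $\Delta\equiv\mathit{CArg}$ exists.*

*(1) Block Splitting terminates from the empty seed, with at most $|\Delta|$ blocks.*

*(2) It also terminates from the seed $\{T_\alpha\mid\alpha\in\Delta\}$, with at most $|\Delta|$ blocks. Every complete extension represented by a subset of $\Delta$ is then a union of blocks.*

Part (1) requires no knowledge of $\Delta$. Thus, Block Splitting succeeds whenever any run of Argument Splitting produces a finite $\Delta\equiv\mathit{CArg}$. Example 5.3 shows that it succeeds strictly more often.

### 5.2 A terminating class over every theory

**Definition 5.5.** The *dependency graph* has an edge from the head predicate of each rule to each of its body predicates, and from each assumption predicate to its contrary. A framework is *head-bound* if the following holds in every rule: whenever a body atom's predicate is in the same strongly connected component as the head predicate, all variables of that atom occur in the head.

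**Proposition 5.6.** *Over every $\mathcal{CT}$, Block Splitting terminates on every head-bound framework and every seed.*

Examples 1.1, 4.2 and 7.19 of [10] are head-bound. Our Example 1.1 is not.

## 6 A Dichotomy for Constraint Theories

For a finite set $\Gamma$ of definable relations and $k\ge1$, let $L^k(\Gamma)$ be the set of first-order formulas over $\Gamma$ and equality that use only the variables $X_1,\dots,X_k$. These variables may be quantified repeatedly.

**Definition 6.1.** $\mathcal{CT}$ is *tame* if, for all such $\Gamma$ and $k$, the formulas of $L^k(\Gamma)$ define only finitely many subsets of $D^k$.

A theory is tame if every finite $\Gamma$ is preserved by an oligomorphic group, since all the sets in question are unions of orbits. This covers equality and the order of $\mathbb Q$, with arbitrary constants. Linear integer and rational arithmetic are not tame, because every singleton $\{n\}$, $n\in\mathbb N$, can be defined with two variables from $X=0$ and $Y=X+1$.

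**Theorem 6.2** (Main theorem). *For a decidable theory $\mathcal{CT}$ and finite flat frameworks over it, the following are equivalent.*

*(1) $\mathcal{CT}$ is tame.*

*(2) Block Splitting terminates on every framework and every seed.*

*(3) From every framework with bounded supports one can compute a finite, instance-disjoint, non-overlapping $\Delta\equiv\mathit{CArg}$.*

*(4) Every non-recursive framework has a finite non-overlapping $\Delta\equiv\mathit{CArg}$.*

*(5) Grounded acceptance is decidable.*

*(6) Grounded acceptance is decidable for graph frameworks.*

A finite $\Delta\equiv\mathit{CArg}$ obviously forces bounded supports. Over a tame theory, therefore, **a framework has a finite $\Delta$ of the kind sought in [10] iff it has bounded supports**. Over any other theory, this fails already for a non-recursive framework.

The undecidability does not assume that the theory contains arithmetic. The proof builds counters out of the failure of tameness itself: the number $n$ is represented by a pair of tuples that are first distinguished at quantifier rank $n$.

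## 7 Stable and Preferred Semantics

Theorem 4.2 describes only those extensions that are unions of blocks. The discussion after Theorem 7.20 of [10] suggests that a finite $\Delta$ yields stable extensions whenever there are any. This can fail.

**Example 7.1.** Let $D$ be infinite and take the single rule $\overline a(X)\leftarrow X\ne Y,\ a(Y)$. Let $\alpha_1$ be $\{a(X)\}\vdash a(X)$ and let $\alpha_2$ be $\{X\neq Y,a(Y)\}\vdash\overline a(X)$. Then $\Delta=\{\alpha_1,\alpha_2\}\equiv\mathit{CArg}$ is instance-disjoint and non-overlapping. Since $\alpha_2$ fully attacks both members and $\alpha_1$ attacks neither, no subset of $\Delta$ is stable. However, $E_{\{a(d)\}}$ is stable for every $d\in D$.

No algorithm can repair this in general, even over a tame theory.

**Proposition 7.2.** *Let $D$ be infinite. For graph frameworks whose constraints are conjunctions of equalities between variables, it is undecidable whether a stable extension exists. It is also undecidable whether a given assumption is accepted in some admissible extension.*

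### 7.1 Completeness for finitary frameworks

A framework is *finitary* if every ground argument has finitely many attackers. Our Example 1.1 is finitary, whereas Example 7.1 is not.

Let $\Gamma$ be a finite set of definable relations such that $G=\mathrm{Aut}(D,\Gamma)$ is oligomorphic. Consider a framework whose constraints are definable from $\Gamma$. For finite $C\subseteq D$, let $G_C$ be the pointwise stabiliser of $C$. The $G_C$-invariant sets of assumptions form a finite family $\mathcal T_C$ of tests. From this seed, Block Splitting computes only invariant sets, so it stops after one round. Call its output $Q_C$.

**Theorem 7.3.** *Suppose also that $G$ is extremely amenable and the framework is finitary. Let $\sigma$ be the complete, stable or preferred semantics.*

*(1) The $\sigma$-extensions of $Q_C$ represent exactly the $G_C$-invariant $\sigma$-extensions of the framework.*

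*(2) Let $W$ be a finite set of ground arguments all of whose values lie in $C$. Every $\sigma$-extension of the framework agrees on $W$ with one represented in $Q_C$.*

Hence a stable extension exists iff $Q_\emptyset$ has one. An argument with values in $C$ belongs to some (or every) $\sigma$-extension iff its block belongs to some (or every) $\sigma$-extension of $Q_C$. These are decision procedures whenever the orbits can be listed effectively.

The next example shows that extreme amenability cannot simply be dropped.

**Example 7.4.** Over an infinite domain with only equality and constants, take the rule $\overline a(X,Y)\leftarrow X\ne Y,\ a(Y,X)$. The framework is finitary. Its stable and preferred extensions choose exactly one of $a(d,e)$ and $a(e,d)$ for all $d\neq e$. None of them is definable, since swapping two elements not named in a definition would reverse a choice.

## 8 Linear Constraints

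Let $\Lambda$ be a decidable set of affine forms with rational coefficients that contains $X-Y$ and all $X-c$. Let $\mathcal{CT}_\Lambda$ be the theory of $\mathbb Q$ with all rational constants and the atomic constraints $\ell\bowtie0$, for $\ell\in\Lambda$ and ${\bowtie}\in\{<,\le,=,\ne,\ge,>\}$.

We call $\Lambda$ *simple* if there is one $c\in\mathbb Q$ such that every form in $\Lambda$ involving two or more variables is, up to renaming, a non-zero multiple of $X-Y$ or of $X+Y-c$.

**Theorem 8.1.** *The following are equivalent.*

*(1) $\Lambda$ is simple.*

*(2) $\mathcal{CT}_\Lambda$ is tame, so that all statements of Theorem 6.2 hold.*

*(3) Every finitary framework with a stable extension has a stable extension $E_S$ with $S$ definable.*

*(4) Some algorithm decides, for all finitary frameworks, whether a stable extension exists.*

*When they hold, Theorem 7.3 applies effectively to every finitary framework, for a suitable $\Gamma$. Moreover, if the rules use conjunctions of atomic constraints, so can the set $\Delta$ of Theorem 6.2(3).*

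For example, adding the single form $X+Y-1$ to the order constraints preserves termination. Adding $X-Y-1$, or $X-2Y$, or both $X+Y$ and $X+Y-1$, makes grounded acceptance undecidable.

## 9 Conclusions

For finite flat frameworks with first-order constraints from a decidable theory, finite splitting is guaranteed exactly where grounded reasoning is decidable. A single procedure works for all these theories, and it handles recursion with unbounded supports. Stable and preferred reasoning need additional hypotheses, which finitary frameworks over simple linear languages satisfy.

Several questions remain. We have not given complexity bounds or treated non-flat frameworks. Over theories that are not tame, Theorem 5.4 and Proposition 5.6 give only sufficient conditions for termination on an individual framework. It would also be useful to find classes of non-finitary frameworks for which a finite quotient is complete for stable reasoning.

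## Appendix: Proofs

The *$p$-part* of a set of ground atoms is the set of tuples $\mathsf d$ such that $p(\mathsf d)$ belongs to it.

### Proof of Theorem 4.2

Let $\alpha$ belong to a block $L$. Since $\Pi$ is non-overlapping, a block $K$ contains an attacker of $\alpha$ iff $K$ attacks $L$ in the quotient. Hence $(\bigcup\Sigma)^+=\bigcup(\Sigma^+)$.

The map $\Sigma\mapsto\bigcup\Sigma$ is also injective and preserves arbitrary unions and complements. Since $\mathit{Def}(E)$ is the complement of $(\mathit{Arg}\setminus E^+)^+$, the map commutes with $\mathit{Def}$. It therefore commutes with the transfinite iteration of $\mathit{Def}$ from $\emptyset$, which reaches the grounded extension. All five semantics are defined in terms of these operations. ∎

### Proof of Proposition 5.2

Each set computed is obtained from earlier sets and rule constraints by first-order operations. Equality and emptiness of such sets are decidable in $\mathcal{CT}$.

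The profile of a union of supports is the union of their profiles. By induction, after $h$ passes of Step 2, $Z_P$ is the set of claims of $B_P\cap\mathit{Arg}_h$. If one pass changes nothing, neither does any later pass. So, when Step 2 ends, $Z_P$ is the set of claims of $B_P$.

It follows that $B_P$ contains an attacker of $A\vdash s$ iff $A$ meets $T_P$. On termination, $T_P$ is empty or belongs to $\mathcal T$. Thus, a member of $B_{P'}$ has an attacker in $B_P$ iff $T_P\in P'$, and this does not depend on the member. ∎

### Proof of Theorem 5.4

Since $\Delta$ is finite, $\mathit{Arg}=\mathit{Arg}_h$ for some $h$. Hence Step 2 always ends.

Call a test $T$ *uniform* if, for each $\beta\in\Delta$, either all or none of the supports in $[\beta]$ meet $T$. Each $T_\alpha$ with $\alpha\in\Delta$ is uniform because $\Delta$ is non-overlapping. Unions of uniform tests are uniform. A uniform test is determined by the set of $\beta$ whose supports meet it, because each argument $\{a\}\vdash a$ lies in some $[\beta]$. So there are finitely many uniform tests.

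Both seeds consist of uniform tests. Suppose that all tests in $\mathcal T$ are uniform. Then each $[\beta]$ lies in one $B_P$, so there are at most $|\Delta|$ non-empty sets $B_P$. Each $T_P$ is the union of the $T_\beta$ with $[\beta]\subseteq B_P$, and is again uniform. Hence the outer loop ends, with the stated bound.

Finally, let $E=\bigcup_{\alpha\in\Sigma}[\alpha]$ be complete, with $\Sigma\subseteq\Delta$. Each $[\beta]$ is contained in $E^+$ or disjoint from it. So $E=\mathit{Def}(E)$ consists of the arguments whose supports avoid $T_\beta$ for every $\beta$ with $[\beta]\cap E^+=\emptyset$. With the second seed, this condition depends only on the profile. ∎

### Proof of Proposition 5.6

We use the following lemma, which also serves for the main theorem.

**Lemma A.1.** *Suppose that each predicate $p$, of arity $n$, is assigned a finite Boolean algebra $\mathcal B_p$ of subsets of $D^n$ such that:*

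*(a) the $p$-part of each seed test is in $\mathcal B_p$;*

*(b) $\mathcal B_{\overline a}\subseteq\mathcal B_a$ for each assumption predicate $a$;*

*(c) for each rule $p(\mathsf X_0)\leftarrow\varphi,p_1(\mathsf X_1),\dots,p_m(\mathsf X_m)$ and all $V_i\in\mathcal B_{p_i}$, the projection of $\varphi\wedge\bigwedge_i V_i(\mathsf X_i)$ onto $\mathsf X_0$ is in $\mathcal B_p$.*

*Then Block Splitting terminates.*

*Proof.* By induction, every set of atoms computed has its $p$-part in $\mathcal B_p$ for all $p$. There are finitely many such sets. Step 2 only enlarges the $Z_P$, and the outer loop only enlarges $\mathcal T$. ∎

We construct the algebras one strongly connected component $K$ at a time, after treating all other components reachable from $K$. Let $\Gamma_K$ be the finite set consisting of:

- the parts of the seed tests;
- the members of all algebras already constructed;
- for each rule with head in $K$, the projections onto $\mathsf X_0$ of $\varphi\wedge\bigwedge_{p_i\notin K}V_i(\mathsf X_i)$, for all choices of $V_i\in\mathcal B_{p_i}$.

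For $p\in K$, let $\mathcal B_p$ consist of the relations of the arity of $p$ that have quantifier-free definitions over $\Gamma_K$. This algebra is finite, and (a) and (b) hold.

If $p_i\in K$, all variables of $\mathsf X_i$ occur in $\mathsf X_0$. The projection in (c) is therefore the conjunction of a member of $\Gamma_K$ with the formulas $V_i(\mathsf X_i)$ for $p_i\in K$. It is quantifier-free over $\Gamma_K$, so (c) holds. ∎

### Proof of Theorem 6.2

We need three lemmas. The first two are standard facts about finite-variable logic.

Fix $\Gamma$ and $k$. Let $I^n$ be the set of pairs of $k$-tuples distinguished by an $L^k(\Gamma)$-formula of quantifier rank at most $n$. Let the constraint $\delta(\mathsf X,\mathsf Y)$ say that the $k$-tuples $\mathsf X,\mathsf Y$ disagree on an atomic formula of $L^k(\Gamma)$. For a relation symbol $N$ of arity $2k$, put
$$\psi(\mathsf X,\mathsf Y;N)\ =\ \delta(\mathsf X,\mathsf Y)\vee\bigvee_{i=1}^k\big(\exists X_i\forall Y_i\,N(\mathsf X,\mathsf Y)\ \vee\ \exists Y_i\forall X_i\,N(\mathsf X,\mathsf Y)\big).$$
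We write $\psi(N)$ for the relation that this formula defines.

**Lemma A.2.** *We have $I^0=\psi(\emptyset)$ and $I^{n+1}=\psi(I^n)$. The logic $L^k(\Gamma)$ defines finitely many subsets of $D^k$ iff $I^n=I^{n+1}$ for some $n$.*

*Proof.* The first equation holds because $D\ne\emptyset$. There are finitely many inequivalent formulas of rank at most $n$. So the complement of $I^n$ is an equivalence relation with finitely many classes, each defined by such a formula.

Every formula of rank at most $n+1$ is equivalent to a Boolean combination of atoms and formulas $\exists X_i\theta$, where $\theta$ defines one of these classes. For a given $i$, some such $\exists X_i\theta$ holds at $\mathsf u$ and fails at $\mathsf u'$ iff $\exists X_i\forall Y_i\,I^n(\mathsf X,\mathsf Y)$ holds at $(\mathsf u,\mathsf u')$. This proves the recurrence.

If $I^n=I^{n+1}$, all later relations coincide, so every $L^k(\Gamma)$-definable set is a union of the finitely many classes. Conversely, finitely many sets have definitions of bounded rank. ∎

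For tuples of the same length $j\le k$, write $\mathsf u\sim\mathsf u'$ if they satisfy the same $L^k(\Gamma)$-formulas with free variables among $X_1,\dots,X_j$.

**Lemma A.3.** *Let $\mathcal{CT}$ be tame. Then $\sim$ has finitely many classes, and definitions of them can be computed. If $\mathsf u\sim\mathsf u'$, then:*

*(a) $\mathsf u$ and $\mathsf u'$ satisfy the same quantifier-free formulas over $\Gamma$ and equality;*

*(b) corresponding selections of at most $k$ of their entries are equivalent;*

*(c) for each $\mathsf v$ with $|\mathsf u|+|\mathsf v|\le k$, there is $\mathsf v'$ with $\mathsf{uv}\sim\mathsf u'\mathsf v'$.*

*Proof.* Finiteness and (a) are immediate. Each class is defined by an $L^k(\Gamma)$-formula, since it is a finite intersection of sets so defined.

For (b), note that $L^k(\Gamma)$ is closed, up to equivalence, under substituting variables for variables. Permutations are handled by renaming, and replacing $X_i$ by $X_j$ in $\theta$ is expressed by $\exists X_i(X_i=X_j\wedge\theta)$. These operations generate all such substitutions.

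For (c), take a formula defining the class of $\mathsf{uv}$ and quantify the variables for $\mathsf v$ existentially. The result holds at $\mathsf u$, and hence at $\mathsf u'$.

To compute the classes on $D^k$, find $n$ with $I^n=I^{n+1}$ and take the classes of rank $n$. By (b) and (c), their projections are the classes of shorter tuples. ∎

A *positive system* is a finite list of definitions $R(\mathsf X)\Leftarrow\theta_R$. Each $\theta_R$ is built from constraints and atoms of the defined relations using $\wedge,\vee,\exists,\forall$. The system is interpreted by its least solution.

**Lemma A.4.** *From a positive system one can compute a graph framework with assumption predicates $t_R$ such that $R(\mathsf d)$ holds iff $t_R(\mathsf d)$ is accepted in the grounded extension.*

*Proof.* Introduce a relation symbol for each subformula. This preserves the least solution on the original symbols, and lets us write every definition in one of the forms
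$$R(\mathsf X)\Leftarrow\bigvee_j\exists\mathsf Y\,(\varphi_j(\mathsf X,\mathsf Y)\wedge R_j(\mathsf Y)),\qquad R(\mathsf X)\Leftarrow\bigwedge_j\forall\mathsf Y\,(\varphi_j(\mathsf X,\mathsf Y)\to R_j(\mathsf Y)).$$
A constraint $\varphi$ is written as $\varphi\wedge R_\top$, where the nullary $R_\top$ is defined by the empty conjunction.

For each $R$, take assumption predicates $t_R,f_R,o_R$ with the following attacks.

- $t_R(\mathsf d)$ attacks $f_R(\mathsf d)$.
- If $R$ has the first form, $o_R(\mathsf d)$ attacks $t_R(\mathsf d)$, and $t_{R_j}(\mathsf e)$ attacks $o_R(\mathsf d)$ whenever $\varphi_j(\mathsf d,\mathsf e)$.
- If $R$ has the second form, $f_{R_j}(\mathsf e)$ attacks $t_R(\mathsf d)$ whenever $\varphi_j(\mathsf d,\mathsf e)$.

A set $S$ of nodes defends $t_R(\mathsf d)$ iff the definition of $R$ holds at $\mathsf d$ with each $R_j$ interpreted as the $t_{R_j}$-part of $S$. By transfinite induction, the iterates of $\mathit{Def}$ and the iterates of the system agree on these parts. Corollary 4.4 completes the proof. ∎

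We now prove (1)⇒(2)⇒(5)⇒(6), then (1)⇒(3)⇒(4)⇒(6), and finally (6)⇒(1).

**(1)⇒(2).** Let $\Gamma$ consist of the rule constraints and the parts of the seed tests. Let $k$ bound all arities and the number of variables in each rule. Let $\mathcal B_p$ consist of the unions of $\sim$-classes of the appropriate length. Conditions (a) and (b) of Lemma A.1 hold.

For (c), suppose that $\mathsf u$ is in the projection, with witness $\mathsf v$ for the remaining variables, and that $\mathsf u'\sim\mathsf u$. Choose $\mathsf v'$ with $\mathsf{uv}\sim\mathsf u'\mathsf v'$. By Lemma A.3, $\varphi$ still holds and each body tuple stays in $V_i$. So $\mathsf u'$ is in the projection, and Lemma A.1 applies.

**(2)⇒(5)⇒(6).** The first implication follows from Proposition 5.2 and Theorem 4.2. The second is trivial.

**(1)⇒(3).** Suppose that all supports have size at most $b$.

*Step 1: $\mathit{Arg}=\mathit{Arg}_h$ for some $h$.* A *shape* $\pi$ lists a claim predicate and at most $b$ assumption predicates, with repetitions allowed. Distributing a tuple $\mathsf u$ over their argument positions gives a pair $\pi(\mathsf u)$ of the form $A\vdash s$. There are finitely many shapes, and every argument has the form $\pi(\mathsf u)$.

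Let $n$ bound the lengths of these tuples, $m$ the number of body atoms in a rule, and $r$ the number of variables in a rule. Let $\Gamma$ consist of the rule constraints, and take $k>(m+1)n+r$. We claim that each set $\{\mathsf u\mid\pi(\mathsf u)\in\mathit{Arg}_h\}$ is a union of $\sim$-classes.

For $h=0$, the set has a quantifier-free definition using equality. Now let $\pi(\mathsf u)\in\mathit{Arg}_{h+1}\setminus\mathit{Arg}_0$. It is obtained from a rule, an assignment $\mathsf w$ to its variables, and arguments $\pi_i(\mathsf u_i)\in\mathit{Arg}_h$. A quantifier-free formula over $\Gamma$ and equality in $\mathsf u,\mathsf w,\mathsf u_1,\mathsf u_2,\dots$ states that the constraint holds, that the claims match the rule, and that the support of $\pi(\mathsf u)$ is the union of the other supports.

Given $\mathsf u'\sim\mathsf u$, Lemma A.3 supplies $\mathsf w'$ and $\mathsf u_i'\sim\mathsf u_i$ satisfying the same formula. By induction, $\pi_i(\mathsf u_i')\in\mathit{Arg}_h$, so $\pi(\mathsf u')\in\mathit{Arg}_{h+1}$. This proves the claim.

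The increasing sequence $\mathit{Arg}_h$ thus takes finitely many values, so $\mathit{Arg}_h=\mathit{Arg}_{h+1}$ for some $h$. As each term determines the next, $\mathit{Arg}=\mathit{Arg}_h$. We can find $h$ effectively: both sides of this equation are finite unions of sets $[\alpha]$, so it is a sentence of $\mathcal{CT}$.

*Step 2: construction of $\Delta$.* Let $\alpha_1,\dots,\alpha_t$ be most general arguments whose instances cover $\mathit{Arg}$. Their claims and assumptions have only variables as arguments. Let $\mathsf X_i$ list these variables for $\alpha_i$, and let $\varphi_i$ be the projection of its constraint onto $\mathsf X_i$. Write $\alpha_i(\mathsf u)$ for the instance given by $\mathsf u\in\varphi_i$.

Now take $\Gamma=\{\varphi_1,\dots,\varphi_t\}$ and $k>2\max_i|\mathsf X_i|$. For each $\sim$-class $\tau\subseteq\varphi_i$, let $\alpha_{i,\tau}$ be $\alpha_i$ with the additional constraint $\tau(\mathsf X_i)$. These finitely many constrained arguments cover $\mathit{Arg}$.

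Suppose that $\alpha_i(\mathsf u)=\alpha_j(\mathsf v)$, with $\mathsf u\in\tau$ and $\mathsf v\in\tau'$. This equation is a Boolean combination of equalities between entries of $\mathsf{uv}$. By Lemma A.3, each $\mathsf u'\in\tau$ has some $\mathsf v'\in\tau'$ with $\alpha_i(\mathsf u')=\alpha_j(\mathsf v')$. By symmetry, $[\alpha_{i,\tau}]=[\alpha_{j,\tau'}]$. Thus any two of these sets are equal or disjoint. Keeping one representative of each, which can be done effectively, gives an instance-disjoint $\Delta\equiv\mathit{CArg}$.

Finally, suppose that $\alpha_j(\mathsf v)$ attacks $\alpha_i(\mathsf u)$ on its $l$-th assumption. This too is expressed by equalities between entries of $\mathsf{uv}$. Hence every instance of $\alpha_{i,\tau}$ is attacked on its $l$-th assumption by an instance of $\alpha_{j,\tau'}$. So $\Delta$ is non-overlapping.

**(3)⇒(4)⇒(6).** Non-recursive frameworks have bounded supports, which gives (4). Graph frameworks are non-recursive. By (4) and Theorem 5.4, Block Splitting terminates on all of them from the empty seed, and so decides grounded acceptance.

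**(6)⇒(1).** Suppose that $\Gamma$ and $k$ witness that $\mathcal{CT}$ is not tame. In this part, $x,y,z$ range over $D^{2k}$. Extend the sequence of Lemma A.2 to all ordinals by $I^\xi=\psi(\bigcup_{\eta<\xi}I^\eta)$. Let the *rank* $|x|$ be the least $\xi$ with $x\in I^\xi$, or $\infty$ if there is none.

By Lemma A.2, $I^n\subsetneq I^{n+1}$ for every $n$. Also $I^0\ne\emptyset$, since otherwise $I^1=I^0$. So every natural number is the rank of some $x$.

We use the Stage Comparison Theorem [20, Thm. 2A.2]. It states that, on any structure and for any first-order formula positive in its relation variable, the relations
$$x\preceq y\iff |x|<\infty\text{ and }|x|\le|y|,\qquad\qquad x\prec y\iff|x|<|y|$$
are themselves least fixed points of positive first-order formulas. Thus, for our $\psi$, they are defined by a fixed positive system. Extend that system by
$$\mathit{Zero}(x)\Leftarrow\psi(x;\emptyset),\qquad\mathit{Succ}(x,y)\Leftarrow x\prec y\ \wedge\ \psi(y;\{z\mid z\preceq x\}).$$

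Then $\mathit{Zero}(x)$ holds iff $|x|=0$. If $|x|=n$ is finite, then $\{z\mid z\preceq x\}=I^n$, so $\mathit{Succ}(x,y)$ holds iff $|y|=n+1$. If $|y|$ is finite and $\mathit{Succ}(x,y)$ holds, then $|x|$ is finite too. Therefore, whenever either rank is finite, $\mathit{Succ}(x,y)$ holds iff $|y|=|x|+1$.

Given a two-counter machine, add a relation $H_q(x,y)$ for each state $q$. For the halting state, let $H_q(x,y)\Leftarrow\mathit{true}$. If $q$ increments the first counter and moves to $q'$, let
$$H_q(x,y)\Leftarrow\exists z\,(\mathit{Succ}(x,z)\wedge H_{q'}(z,y)).$$
If $q$ moves to $q'$ when the first counter is zero, and otherwise decrements it and moves to $q''$, let
$$H_q(x,y)\Leftarrow(\mathit{Zero}(x)\wedge H_{q'}(x,y))\ \vee\ \exists z\,(\mathit{Succ}(z,x)\wedge H_{q''}(z,y)).$$
Treat the second counter symmetrically.

For $x,y$ of finite rank, $H_q(x,y)$ holds iff the machine halts from $(q,|x|,|y|)$. The *if part* is an induction on the length of the run, using that every natural number is a rank. The *only-if part* is an induction on the stage at which $H_q(x,y)$ is derived, using that $\mathit{Succ}$ links finite ranks only to finite ranks.

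Finally, add $\mathit{Halt}\Leftarrow\exists x\,(\mathit{Zero}(x)\wedge H_{q_0}(x,x))$, where $q_0$ is the initial state. By Lemma A.4, we can compute a graph framework in which $t_{\mathit{Halt}}$ is accepted in the grounded extension iff the machine halts from empty counters. The latter is undecidable [19], so (6) fails. ∎

### Proof of Proposition 7.2

Satisfiability of relational first-order sentences without equality is undecidable. A satisfiable sentence of this kind has a countably infinite model, and hence a model with domain $D$. Write such a sentence $\chi$ using only the constructions $\neg(\theta\vee\eta)$ and $\neg\exists Y\theta$.

We define a graph. For each relation symbol $R$, take nodes $R(\mathsf d)$ and $R'(\mathsf d)$ that attack each other. For each non-atomic subformula, take a node for each assignment to its free variables. An instance of $\neg(\theta\vee\eta)$ is attacked by the corresponding instances of $\theta$ and $\eta$. An instance of $\neg\exists Y\theta$ is attacked by the corresponding instances of $\theta$ for all values of $Y$. Add a node $z$ attacked by itself and by $\chi$. All these attacks are defined by conjunctions of equalities.

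In any interpretation, a non-atomic instance is true iff all its attackers are false. So a model of $\chi$ on $D$ yields a stable extension containing $\chi$: take the true instances and the nodes $R'(\mathsf d)$ for which $R(\mathsf d)$ is false. Conversely, every stable extension contains $\chi$, since it must attack $z$.

It remains to show that $\chi$ is satisfiable if it belongs to an admissible set $S$. Interpret each $R$ as the $R$-part of $S$. We show by induction that instances in $S$ are true and instances attacked by $S$ are false. For atoms this follows from conflict-freeness. A non-atomic instance in $S$ has all its attackers attacked by $S$, so they are false and it is true. A non-atomic instance attacked by $S$ has a true attacker, so it is false.

Both problems for the graph are thus equivalent to the satisfiability of $\chi$. Corollary 4.4 transfers them to the framework, since every admissible set lies in a complete extension. ∎

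### Proof of Theorem 7.3

The group $G$ preserves the ground rules, so it acts on $\mathit{Arg}$ and preserves attacks. Call $U\subseteq\mathit{Arg}$ *initial* if it contains all attackers of its members.

*Step 1: every argument $\alpha$ lies in a finite initial set.* Let $C'$ be the set of values in $\alpha$. Let $U_n$ be the set of arguments with an attack path of length at most $n$ to $\alpha$. Each $U_n$ is finite and $G_{C'}$-invariant, so each value occurring in it has a finite $G_{C'}$-orbit.

Since $G$ is oligomorphic, $G_{C'}$ has finitely many orbits on $D$. Hence only finitely many values occur in $\bigcup_nU_n$. There are finitely many ground atoms over these values, and thus finitely many pairs $A\vdash s$. So the initial set $\bigcup_nU_n$ is finite.

*Step 2: the $\sigma$-extensions form a closed subset of $2^{\mathit{Arg}}$.* It suffices to show that $E$ is a $\sigma$-extension iff $E\cap U$ is a $\sigma$-extension of the subgraph on $U$, for every finite initial $U$. Whether $E$ attacks or defends a member of $U$ depends only on $E\cap U$. With Step 1, this proves the equivalence for admissible, complete and stable sets. We treat preferred sets separately.

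(*If part*) The set $E$ is admissible. A strictly larger admissible set would restrict to a strictly larger admissible set on some finite initial $U$, which is impossible.

(*Only-if part*) Let $E$ be preferred, and let $E'\supseteq E\cap U$ be admissible in $U$. Then $E'$ is admissible in the whole graph. The set $E$ does not attack $E'$, since any attacker in $E$ would lie in $E\cap U\subseteq E'$. Nor does $E'$ attack $E$, since $E$ would have to attack back. Hence $E\cup E'$ is admissible. By maximality, $E'=E\cap U$.

*Step 3: fixed points.* The group $G_C$ is open in $G$, so it is extremely amenable. It acts continuously on the compact space $2^{\mathit{Arg}}$, because every argument has an open stabiliser. Thus, every non-empty, closed, $G_C$-invariant set of extensions contains a $G_C$-invariant extension.

*Point (1).* Every block of $Q_C$ is invariant. Conversely, if a complete extension $E_S$ is invariant, then the set of assumptions outside $S$ belongs to $\mathcal T_C$. So $E_S$ is a union of blocks. Theorem 4.2 now settles the complete and stable cases. It also shows that an invariant preferred extension is preferred in $Q_C$, since a larger admissible set of blocks would give a larger admissible set of arguments.

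Let $\Sigma$ be preferred in $Q_C$. The preferred extensions containing the admissible set $\bigcup\Sigma$ form a non-empty, closed, invariant set. By Step 3, one of them is invariant. It therefore equals $\bigcup\Sigma'$ for some admissible $\Sigma'\supseteq\Sigma$. By maximality $\Sigma'=\Sigma$, so $\bigcup\Sigma$ is preferred.

*Point (2).* The $\sigma$-extensions that agree with a given one on $W$ form a non-empty closed set. This set is invariant because $G_C$ fixes each member of $W$. Apply Step 3 and Point (1). ∎

### Proof of Theorem 8.1

**Suppose that $\Lambda$ is simple.** We treat the case in which it contains a multiple of $X+Y-c$, and put $\rho(x)=c-x$. In the other case, omit $\rho$ and use all of $\mathbb Q$ in place of the half-line below.

Given finitely many constraints, choose a finite set $C_0$ that is closed under $\rho$ and contains $c/2$, their constants, and the roots of their one-variable forms. Let $\Gamma$ consist of $<$, the graph of $\rho$, and the singletons of $C_0$. The given constraints are definable from $\Gamma$.

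The group $G=\mathrm{Aut}(\mathbb Q,\Gamma)$ consists of the order automorphisms that commute with $\rho$ and fix $C_0$ pointwise. Restriction to the half-line $(c/2,\infty)$ identifies $G$, as a topological group, with the stabiliser of a finite set in a copy of $\mathrm{Aut}(\mathbb Q,<)$. So $G$ is extremely amenable.

Two tuples lie in the same orbit iff their entries, the $\rho$-images of their entries, and the members of $C_0$ are ordered in the same way. Indeed, the resulting finite order isomorphism extends on the half-line, and then to $\mathbb Q$ by reflection. Hence $G$ is oligomorphic, and its orbits can be listed effectively as conjunctions of atomic constraints. The same holds for each $G_C$, by enlarging $C_0$.

This proves (2). Theorem 7.3 applies effectively and gives (3) and (4). Orbits also have properties (a)–(c) of Lemma A.3. We may therefore use them as the classes $\tau$ when constructing $\Delta$, which then adds only conjunctions of atomic constraints.

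**Suppose that $\Lambda$ is not simple.** We first find a definable affine bijection $f$ that is either a non-zero translation or has slope different from $\pm1$.

If some $\ell\in\Lambda$ involves three or more variables, fix all but two of them in two ways that differ in one variable. The equation $\ell=0$ then defines two distinct affine bijections with the same slope. Composing one with the inverse of the other gives a non-zero translation.

Otherwise, each two-variable form defines an affine bijection. Since $\Lambda$ is not simple, either one of these is already a suitable $f$, or two of them are distinct reflections. In the latter case their composition is a non-zero translation.

Let $D'$ be $\mathbb Q$ with the fixed point of $f$ removed, if there is one. Every $f$-orbit in $D'$ is infinite. For $d\in D'$, all the singletons $\{f^n(d)\}$ are definable with two variables from $\{d\}$ and the graph of $f$. So (2) fails.

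Given a non-empty finite set of Wang tiles, take a binary assumption predicate $t_i$ for each tile, and a further one $z$. For $i\ne j$, add the rule $\overline{t_i}(X,Y)\leftarrow t_j(X,Y)$. Whenever tile $j$ cannot lie to the right of tile $i$, add
$$\overline z(X,Y)\leftarrow X,Y\in D',\ X'=f(X),\ z(X,Y),\ t_i(X,Y),\ t_j(X',Y).$$
Add the analogous rules for vertical mismatches, applying $f$ to $Y$. This framework is finitary.

Condition $(*)$ for the $t_i$ says that $S$ selects exactly one tile at each point. At a point with a mismatch, $(*)$ would require that $z(x,y)\in S$ iff $z(x,y)\notin S$. At every other point, it just requires $z(x,y)\in S$. Under the two actions of $f$, the set $D'\times D'$ is a non-empty disjoint union of copies of $\mathbb Z^2$. Hence a stable extension exists iff the tiles tile the plane. This is undecidable [4], so (4) fails.

If (3) held, tileability would be recursively enumerable: we could enumerate definitions of the $t_i$ and check the tiling conditions in the decidable theory $\mathcal{CT}_\Lambda$. Non-tileability is recursively enumerable by König's lemma. Tileability would then be decidable, so (3) fails as well. ∎
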